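# No Last Word on the Timetable: Exact E-Truck Carbon Planning Is Strongly NP-Hard on One Road and Undecidable on Unbounded Periodic Corridors

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the exact solvability of the carbon footprint optimization (CFO) problem of Su, Lin and Chen, in which an electric truck chooses its path, speeds and charging stops under a deadline. The known NP-hardness proofs rely on route choice and on large numbers. We prove two stronger lower bounds. Both use one truck, identical linear chargers with a stop overhead and a cap on session length, quadratic energy functions, and a fixed finite catalogue of roads and daily carbon forecasts.

First, CFO is strongly NP-hard on a single road with piecewise linear forecasts. Second, consider a corridor that repeats one finite road pattern, with route choice and piecewise quadratic forecasts. It is undecidable whether a given one-day routine is optimal for every trip length, and undecidable whether it has the best long-run footprint per day. Hence no computable number of stages always exposes a suboptimal routine, and no computable time–battery grid always gives the long-run optimum. These results concern exact optimization and do not exclude approximation schemes.

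## 1 Introduction

The emissions of an electric truck (e-truck) depend on where and when it charges. Su, Lin and Chen [1] formulated the resulting planning problem, CFO, on a graph with one stage per charging stop. They proved it NP-hard and gave a dual algorithm with a sufficient condition for optimality. When that algorithm finds no feasible plan, it fixes a path and re-optimizes speeds and charging.

Three natural routes to an exact guarantee remain open after their work.

*Bounded data.* Their hardness proof goes back to the restricted shortest path problem, which has a pseudo-polynomial algorithm [5]. CFO might also have one.

*A fixed route.* Their proof needs route choice, so the re-optimization step might be easy.

*Repetition.* The truck's state consists of its position, a clock and a battery level. If roads and forecasts repeat, a finite computation might settle the best long-run timetable.

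We close the first two routes unless P = NP, and the third unconditionally. Our **contributions** are as follows.

▷ We show that daily forecasts can make a carbon-minimizing truck perform arithmetic. The time of day acts as a register and the battery as an accumulator (Lemmas 1 and 2).

▷ We prove that CFO is strongly NP-hard on a single road, using a fixed catalogue of quadratic energy functions and piecewise linear forecasts (Theorem 1).

▷ We prove that optimality of a daily routine is undecidable on periodic corridors of unbounded length, with route choice and piecewise quadratic forecasts (Theorem 2).

The instances are worst-case constructions. They use a stop overhead twice as long as the longest charging session, and the differences in footprint are very small.

| | Route choice | Road data | Lower bound |
|---|---|---|---|
| Su, Lin, Chen [1] | needed | large numbers | NP-hard |
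| Su, Lin, Chen, Zeng [2] | needed | large numbers | feasibility NP-hard |
| **Theorem 1** | none | fixed catalogue | strongly NP-hard |
| **Theorem 2** (all trip lengths) | periodic | fixed catalogue | undecidable |

*Table 1: Lower bounds for CFO.*

## 2 Related Work

**Timely truck transportation.** The closest results are [1] and its sequel [2], both of which reduce from the path and speed planning problem of Deng et al. [4]. The sequel also gives a bi-criteria approximation scheme whose running time is polynomial in the inverse accuracy. The stage-expanded method is developed further in [3]. With static prices and no deadline, the classical refuelling problem is solvable in polynomial time [6].

**Sparse quadratic optimization.** Del Pia and Khajavirad [7] prove that box-constrained quadratic programming is strongly NP-hard at treewidth two. Theorem 1 shares with their proof the idea of spreading a large number along a chain of small coefficients. In CFO the couplings cannot be chosen freely, and we must produce them from forecasts. Our telescoping potentials are in the spirit of the effective potentials of Chou and Griffiths [12].

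**Long-run optimization.** With finitely many states, the long-run optimum is a minimum cycle mean [8]. Many discrete periodic problems are PSPACE-complete [9]. Undecidability is known for the joint spectral radius [10] and for energy-constrained timed automata with several resettable clocks [11]. A truck has no such clocks, and it may wait. We use two classical ideas: queues simulate Turing machines [14], and successor together with doubling leads to undecidability [13].

## 3 Problem Formulation

### 3.1 System Model

We use a special case of the model in [1]. The integers $m$ and $r=120m$ are absolute constants fixed in Appendix A.1.

**Roads.** A road $e$ is driven in a time $t\in[10,14]$ and consumes

$$c_e(t)=4r+\kappa_e-m(t-12)+(t-12)^2 .$$

Roads differ only in their *offset* $\kappa_e\in[-2r,2r]$. Each $c_e$ is positive, decreasing and convex.

**Charging.** Every node except the destination is a station that charges at rate $r$ without losses. A session lasts at most $t_c^{ub}=4$ and is preceded by a wait of at least $t_w^{lb}=8$. The state of charge (SoC) starts at $0$ and must stay in $[0,B]$, where $B=6r$. A session ends if the battery becomes full.

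**Carbon footprint.** Station $v$ has a continuous *forecast* $\pi_v$ of period 24. Charging there during a set of times $S$ emits $r\int_S\pi_v$. The footprint $F$ of a plan is the sum of these emissions. We put $\xi=1/8$ and set the clock so that the trip starts at time $\xi-8$.

### 3.2 Carbon Footprint Optimization Problem

In our instances every origin–destination path has $L$ roads. The deadline is $T=24L$ after the start, and $N\ge L$ stops are allowed. OPT denotes the optimal footprint.

A *strict* plan has one session per station, waits exactly 8 before it, and discards no energy. A *relaxed* plan may skip stations, charge repeatedly at a station, idle there without limit, and discard energy. The plans allowed in [1] lie between these classes. All plans that we construct are strict, and all our lower bounds hold for relaxed plans.

A *catalogue* is a finite set of roads and forecasts with rational data. All our forecasts take values in $[0.9,1]$.

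**Theorem 1.** *There are a catalogue with piecewise linear forecasts and a constant $c$ for which the following is NP-hard. Given a feasible instance that is a single path of $L$ roads from the catalogue, and a budget $F_0\in\frac1{16}\mathbb Z$ of magnitude $O(L)$, distinguish*

$$\mathrm{OPT}\le F_0\qquad\text{from}\qquad \mathrm{OPT}\ge F_0+2^{-cL}.$$

Thus CFO on a fixed route is strongly NP-hard. Unless P = NP, its value cannot be computed to additive error $\varepsilon$ in time polynomial in $L$, $T$, $B$ and $\log(1/\varepsilon)$. The proof is in Appendix A.3.

**Periodic corridors.** A *pattern* $H$ is a finite directed graph of stations and roads. It has a distinguished *hub* with a loop of offset zero. The corridor of length $L$ has nodes $(v,i)$ for $0\le i\le L$, and a road $(u,i)\to(v,i+1)$ for each road $u\to v$ of $H$. Copies keep their forecasts and energy functions.

The truck travels from $(\mathrm{hub},0)$ to $(\mathrm{hub},L)$, with optimum $\mathrm{OPT}(L)$. The *routine* uses only copies of the hub. Every day it waits 8, charges 4 and drives 12.

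**Theorem 2.** *There are a catalogue with piecewise quadratic forecasts and an integer $\theta$ with the following property. From any Turing machine $M$ one can compute a pattern over the catalogue whose routine has footprint $\theta L$, such that:*

1. *if $M$ does not halt on the blank tape, then $\mathrm{OPT}(L)=\theta L$ for every $L$;*
2. *if $M$ halts, then $\limsup_{L\to\infty}\mathrm{OPT}(L)/L<\theta$.*

**Corollary 1.** *For patterns over this catalogue:*

1. *deciding whether the routine is optimal for every $L$ is $\Pi^0_1$-complete, so no sound, effectively checkable system of certificates covers all such routines;*
2. *no computable function of $H$ bounds the least $L$ at which a suboptimal routine is beaten;*
3. *no algorithm turns every pattern into a finite graph with rational weights whose minimum cycle mean is $\liminf_L \mathrm{OPT}(L)/L$.*

Part 2 applies even if every stage-expanded problem is solved exactly. Part 3 applies to the time- and battery-expanded graphs discussed in [1], at any computable rational resolution. The proofs are in Appendices A.5 and A.6.

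### 3.3 Remark on Challenges and Novelty

**Remark on Challenges.** The truck cannot be ordered to follow a computation. It may wait, skip a stop or change speed slightly, and a small deviation costs only its square. The reward for halting must be smaller than the cost of every deviation that fakes a halt. This must hold without any bound on the running time.

**Remark on Novelty.** We let the truck's offset from a daily timetable shrink as $3^{-j}$. A quadratic energy function then changes the SoC at the two scales $3^{-j}$ and $3^{-2j}$. A bit written at step $j$ can be cancelled at step $2j$, so the battery behaves as a queue. After $k$ steps, a false reading costs at least order $9^{-k}/k^2$. The reward for halting is of order $27^{-k}$.

## 4 Computing with Carbon Forecasts

### 4.1 From Programs to Forecasts

A *program* is a directed graph with the following labels.

- Each road has an offset $\kappa$ and a *rule* $x\mapsto\rho x+o$, with $\rho>0$. A road with the identity rule is *plain*. Roads with a common tail have the same rule, as do roads with a common head.
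- Each station is *tied* ($\chi=1$) or *free* ($\chi=0$). It has a *penalty* $w$, a piecewise polynomial $C^1$ function on $[-1,1]$.

By default, offsets and penalties are zero and stations are tied. We use only the finitely many rules and penalties listed in Sections 4.2–4.4. One penalty contains a parameter $\gamma\in(0,1]$, fixed in Appendix A.5. The letter $C$ denotes constants that depend on neither $\gamma$ nor the instance.

The intended session at the $i$-th station is $[24i+a_i,\ 24i+4+b_i]$. We call $a_i$ and $b_i$ its *phases*. Index each road by the station it leaves, and let $\beta_i$ be the SoC on arrival. Define the adjusted SoC and the *drain* by

$$y_i=\beta_i-m(a_i-\xi),\qquad E_i=\kappa_i+(a_{i+1}-b_i)^2+(r-m)(a_i-b_i).$$

**Lemma 1.** *One can choose $m$ independently of $\gamma$, and give each station a forecast determined by its labels and adjacent rules, so that the following holds with $\theta=4r-14m$. Let $v_0,\dots,v_L$ be a route whose last road is plain, and suppose that any roads entering $v_0$ are plain.*

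*(a) For each feasible relaxed plan on this route there are phases $-1\le b_i\le a_i\le1$ for $i<L$, with $a_L=\xi$, and numbers $Z_0,\dots,Z_L\ge0$, such that*

$$F\ \ge\ \theta L+\beta_L+\sum_{i<L}\big[\kappa_i+w_i(b_i)\big]+Q, \tag{1}$$

$$Q=\sum_{i<L}\left[\frac{(a_{i+1}-\rho_ib_i-o_i)^2}{\rho_i}+\chi_i(a_i-b_i)\right]+\sum_{i\le L}Z_i .$$

*If $Z_0<1$, then $|a_0-\xi|\le Z_0$. If $Z_i,Z_{i+1}<1$, then*

$$|y_{i+1}-y_i+E_i|\le C(Z_i+Z_{i+1}),\qquad \beta_i\le 2r+r(a_i-b_i)+CZ_i. \tag{2}$$

*(b) Suppose that phases in $[-\frac12,\frac12]$ satisfy $a_0=a_L=\xi$, $a_{i+1}=\rho_ib_i+o_i$ and $b_i\le a_i$, with $b_i=a_i$ at tied stations. Put $y_0=0$ and $y_{i+1}=y_i-E_i$. If all resulting $\beta_i$ lie in $[0,2r]$, then the intended sessions form a feasible strict plan, and (1) is an equality with $Q=0$.*

*A forecast is piecewise linear if its station's penalty is piecewise quadratic. It is piecewise quadratic if the penalty is cubic.*

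The proof is in Appendix A.1. It prices time and energy, as the dual in [1] does, and shapes each forecast so that the remaining driving cost becomes a square.

### 4.2 Arithmetic on the Battery

We use four chains of roads, each road followed by a tied station. Table 2 shows their effect when the rules are obeyed and the entering phase is $x$.

| Chain | Rules | Exit phase | Total drain |
|---|---|---|---|
| LEVEL($\kappa$) | one plain road of offset $\kappa$ | $x$ | $\kappa$ |
| SHIFT($\delta$) | $x\mapsto x+o$, then $x\mapsto(x-o)/3$ | $x/3$ | $\frac12\delta\xi x+\frac12\big(x^2-(x/3)^2\big)$ |
| SQUARE | $x\mapsto x/2$, then $x\mapsto2x$ | $x$ | $\frac12x^2$ |
| GROW | $x\mapsto3x$ | $3x$ | $\frac12\big((3x)^2-x^2\big)$ |

*Table 2: The basic chains.*

In SHIFT($\delta$) we take $\delta\in\{-1,0,1,2\}$ and $o=3\xi\delta/8$. Its first road has offset $-2o^2$, and the next station has the constant penalty $2o^2$.

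A *valley* of depth $k$ has digits $\delta_j$ and bits $\nu_j$ for $0\le j<k$. It consists of:

1. for each $j$ in order, a SQUARE if $\nu_j=1$, and then SHIFT($\delta_j$);
2. two SQUAREs;
3. $k$ GROWs;
4. LEVEL($-\xi^2$), ending at a station with the constant penalty $\xi^2$.

Its offsets and constant penalties sum to zero. Put $U=\xi^2/2$.

**Lemma 2.** *Enter a valley with phase $\sigma\xi$, where $\sigma=\pm1$, and obey its rules. Then all phases lie in $[-\frac14,\frac14]$, the exit phase is $\sigma\xi$, and all partial sums of the drain lie in $[-1,1]$. The total drain is*

$$U\sum_{j<k}\big(\sigma\delta_j3^{-j}+\nu_j9^{-j}\big). \tag{3}$$

The proof is in Appendix A.2. Inserting plain roads of offset zero changes nothing.

### 4.3 A Single Road

PARTITION asks whether positive integers $W_1,\dots,W_n$ admit signs with $\sum_i\sigma_iW_i=0$. It is NP-complete [15]. Take the least $k$ with $3^{k-1}\ge\sum_iW_i$, and write

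$$3^{1-k}W_i=\sum_{j<k}\delta_{ij}3^{-j},\qquad\delta_{ij}\in\{0,1,2\}.$$

The chain CHOOSE is one road with rule $x\mapsto x+\frac14$ and offset $-\frac1{16}-\frac{r-m}4$. It ends at a free station with the double-well penalty

$$w(b)=\begin{cases}\xi^2/2-b^2,&|b|\le\xi/2,\\ (|b|-\xi)^2,&|b|\ge\xi/2.\end{cases}$$

This penalty vanishes at $\pm\xi$ and is at least half the squared distance to $\{\pm\xi\}$. Entering CHOOSE at phase $\sigma'\xi$ and leaving its station at $\sigma\xi$ respects $b\le a$ and drains $(r-m)\xi(\sigma'-\sigma)$.

The road for Theorem 1 starts with LEVEL($-r$). For each $i$ it then has a CHOOSE and a valley with digits $\delta_{ij}$ and all bits zero. It ends with one more CHOOSE and LEVEL($r$). The budget is

$$F_0=\theta L-(n+1)\Big(\frac1{16}+\frac{r-m}4\Big).$$

### 4.4 A Periodic Corridor

Consider a deterministic finite automaton over $\{0,1\}$ in which every state has an output bit. On input $\mu_0\cdots\mu_{k-1}$, let $\nu_j$ be the output of the state reached after $j$ letters. Position $j$ is *correct* if $\mu_j=\nu_{j/2}$ when $j$ is even, and $\mu_j=0$ when $j$ is odd.

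**Lemma 3.** *From $M$ one can compute such an automaton with two properties. If it accepts a word whose positions are all correct, then $M$ halts. If $M$ halts, then it accepts such a word, of some length $k$, with $\nu_j=0$ for $k/2\le j<k$.*

The proof is in Appendix A.4. The pattern for Theorem 2 has a hub with a plain loop, a station for each automaton state, and the following connections.

- **Entry.** LEVEL($-2r$) leads from the hub to $P_1$, and LEVEL($r$) leads on to $P_2$. Station $P_2$ has penalty $(b-\xi)^2$ and a plain road to the initial state.
- **Transitions.** For each state and letter $\mu$, a chain leads to the next state. It consists of a plain road, a SQUARE if the current state outputs 1, SHIFT($-\mu$), and a plain road.
- **Reward.** Each accepting state has a plain road to $P_3$, whose penalty is $-\gamma b^3$. Two SQUAREs and a plain road lead on to $P_4$.
- **Return.** A cycle at $P_4$ consists of a plain road, a GROW and a plain road.
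- **Exit.** LEVEL($-\xi^2$) leads from $P_4$ to $P_5$, whose penalty is $\xi^2+(b-\xi)^2$. Then LEVEL($-r$) leads to $P_6$, and LEVEL($2r$) leads to the hub.

A *round* is a walk from the hub through $P_1$ until its first return to the hub. Its offsets and constant penalties sum to zero. The entry and the exit each take the battery to both of its limits. This forces the drain (3) to be almost zero, and that tests the correctness of the word chosen by the route.

## 5 Discussion

**Accuracy.** The gap in Theorem 1 is exponentially small, and the saving in Theorem 2 has no computable positive lower bound. Neither theorem conflicts with running times polynomial in $1/\varepsilon$, as in [2], or with the experiments in [1].

**Model features.** The proofs need neither regenerative braking nor a nonlinear charging curve. They do use flexible speeds, quadratic energy functions, the session cap and a long overhead. We make no claim for the fitted vehicle model in [1].

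**One periodic road.** Theorem 2 stores the automaton's state in the route. We leave open whether it remains true without route choice.

## 6 Conclusion

Exact CFO is strongly NP-hard even on one road built from a fixed catalogue. On periodic corridors with route choice, optimality of a daily routine over all trip lengths is undecidable. A general efficient guarantee must therefore allow error or restrict the model, unless P = NP. For the long-run problem, this is necessary whatever the running time.

## A Appendix

### A.1 Proof of Lemma 1

**Potentials.** For a rule $(\rho,o)$, put $p(x)=(1-\rho)x^2-2ox$ and $q(x)=x^2-(x-o)^2/\rho$. Expanding gives

$$(x'-x)^2=\frac{(x'-\rho x-o)^2}{\rho}+p(x)+q(x'). \tag{4}$$

Both $p$ and $q$ vanish for a plain road. At a station, take $q$ from its incoming rule and $p$ from its outgoing rule, using zero if there is no such road. Define

$$h^-(a)=-q(a)+\chi a+\omega(a),\qquad h^+(b)=-p(b)-\chi b+w(b)+\omega(b),$$

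where $\omega(x)=K\max(|x|-\frac12,0)^2$.

Choose an integer $K$ so that all these functions have derivative at least $5$ at $1$ and at most $-5$ at $-1$. Let the integer $\Lambda\ge5$ bound their absolute values, and those of their derivatives, on $[-1,1]$. Both choices can be made uniformly in $\gamma\in(0,1]$, and neither involves the offsets. Set $m=10\Lambda$.

**Forecasts.** Define a continuous function $\psi$ of period 24 by

$$\psi(x)=(h^-)'(x),\qquad \psi(4+x)=-(h^+)'(x)\qquad(|x|\le1),$$

and $\psi=-m$ on $[6,22]$. Make it linear on $[-2,-1]$, $[1,2]$, $[2,3]$ and $[5,6]$. Choose $\psi(2)$ so that $\int_1^3\psi=10m-h^-(1)-h^+(-1)$. Then $10m-3\Lambda\le\psi(2)\le10m+2\Lambda$, and

$$10m-\int_a^{4+b}\psi=h^-(a)+h^+(b)\qquad(a,b\in[-1,1]). \tag{5}$$

Also $\psi\ge5$ on $[1,3]$, and $\psi\le-5$ on $[-2,-1]\cup[5,6]$.

Put $g=m+\psi$, so that $0\le g\le12m$, and let $\pi=1-g/r$. This forecast has the stated range and degree.

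Call the intervals $(-2,6)+24\mathbb Z$ *windows* and their midpoints *peaks*. Outside the windows $g=0$. On either half of a window, the positive part of $\psi$ has integral at most $2\Lambda+(10m+3\Lambda)/2\le5.5m$.

**Accounting.** Let visit $i$ have arrival time $A_i$, departure time $D_i$, charging set $S_i$ and discarded energy $X_i$. Let $t_i$ be the next driving time, and let $Z_L$ be the unused time before the deadline. Put

$$V_i=m(D_i-A_i)-\int_{S_i}g+2m .$$

The energy and time balances are

$$\sum r|S_i|=\sum c_i(t_i)+\beta_L+\sum X_i,\qquad \sum(D_i-A_i)+\sum t_i+Z_L=24L .$$

Substituting them into $F=\sum\big(r|S_i|-\int_{S_i}g\big)$ gives

$$F=\theta L+\beta_L+mZ_L+\sum_{i<L}\big[\kappa_i+(t_i-12)^2+V_i+X_i\big]. \tag{6}$$

**Irregular visits.** Sessions of one visit are at least 8 apart, so at most one of them meets any window. Call a visit *regular* if $S$ meets exactly one window and contains its peak. There are three other cases.

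- If $S$ meets no window, then $V\ge2m$.
- If $S$ meets exactly one window and misses its peak, then $V\ge10m-\int_S\psi\ge4.5m$. Here we used $D-A\ge8+|S|$.
- If $S$ meets several windows, its convex hull $J$ meets $n+1\ge2$ windows and contains the $n$ gaps between them. Since $g\ge0$ and $D-A\ge8+|J|$, we get $V\ge10m-\int_J\psi\ge10m+16mn-11m(n+1)\ge4m$.

For an irregular visit, set $a=b=0$, $z^-=z^+=1$ and $Z'=2$. Since $2m\ge2\Lambda+10$,

$$V\ge h^-(a)+h^+(b)+5Z',\qquad z^-+z^+\le Z'. \tag{7}$$

**Regular visits.** Shift the clock by a multiple of 24 so that the session $[u,u']$ containing the peak has $u\le2\le u'$. Let $a$ and $b$ be the points of $[-1,1]$ nearest to $u$ and $u'-4$, respectively. The session cap gives $b\le a$. Put

$$I=(u-8-A)+(D-u'),\qquad Z'=I+|u-a|+|u'-4-b|,$$

$$z^-=|A-(a-8)|,\qquad z^+=|D-(b+4)| .$$

Both terms of $I$ are nonnegative, so $z^-+z^+\le Z'$. We have $V=mI+10m-\int_u^{u'}\psi$.

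Moving an endpoint from $a$ to $u$, or from $4+b$ to $u'$, either adds an interval on which $\psi\le-5$ or removes one on which $\psi\ge5$. Hence (5) gives (7) again. Any other sessions have total length at most $I$, so

$$\big||S|-(4+b-a)\big|\le Z'. \tag{8}$$

**Roads.** At the destination set $a_L=\xi$ and $z_L^-=Z'_L=Z_L$. Write $s_i=a_{i+1}-b_i\in[-2,2]$ and $z=z_i^++z_{i+1}^-$. We claim that

$$(t_i-12)^2\ge s_i^2-4z. \tag{9}$$

If either end of the road is an irregular visit, the right side is nonpositive. Otherwise $t_i-12$ is within $z$ of $s_i+24n$ for some integer $n$. Since $|s_i+24n|\ge|s_i|$, we get $|t_i-12|\ge|s_i|-z$, which implies (9).

**Part (a).** Put $Z_i=Z_i'+X_i$ for $i<L$. Insert (7) and (9) into (6), and apply (4) to each $s_i^2$. The terms $p$ and $q$ cancel, and no boundary term remains because of the assumption on plain roads. Dropping $\omega\ge0$ gives (1).

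A visit with $Z_i<1$ is regular. For $i=0$, the starting time $\xi-8$ then gives $|a_0-\xi|\le Z_0$.

If $Z_i,Z_{i+1}<1$, the integer $n$ above is zero, because $|t_i-12|\le2$. Thus $|t_i-12-s_i|\le Z_i+Z_{i+1}$. Substitute this and (8) into $\beta_{i+1}=\beta_i+r|S_i|-X_i-c_i(t_i)$ to obtain the first inequality of (2). The second follows from (8) and $\beta_i+r|S_i|-X_i\le6r$.

**Part (b).** The intended plan has $t_i=12+s_i\in[11,13]$ and sessions of length between 3 and 4. It arrives exactly at the deadline. Its SoC obeys $y_{i+1}=y_i-E_i$, and it never exceeds $2r+4r=B$. Finally, all terms $\omega$ vanish, so (4), (5) and (6) give the stated footprint. ∎

### A.2 Proof of Lemma 2

The drain of SHIFT is

$$-2o^2+o^2+\big(o+\tfrac23x\big)^2=\tfrac43ox+\tfrac49x^2,$$

as in Table 2. The other rows are immediate.

Step $j$ is entered at phase $x_j=\sigma\xi3^{-j}$. Its digit and bit contribute $U(\sigma\delta_j3^{-j}+\nu_j9^{-j})$. The remaining contributions of the four parts of the valley are

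$$\tfrac12(\xi^2-x_k^2)+x_k^2+\tfrac12(\xi^2-x_k^2)-\xi^2=0 .$$

This proves (3).

Every phase has magnitude at most $\xi+3\xi/4<\frac14$. The absolute drains of the complete chains sum to at most $3U+\frac98U+2\xi^2<\frac12$, and an incomplete chain contributes less than $\frac12$ in magnitude. ∎

### A.3 Proof of Theorem 1

The road has $L=O(nk)$ segments. Its labels come from a fixed finite list, and its penalties are piecewise quadratic. Lemma 1 therefore supplies a fixed catalogue with piecewise linear forecasts.

**Plans from signs.** Given signs $\sigma_i$, obey all rules, leave the $i$-th free station at phase $\sigma_i\xi$, and leave the last one at phase $\xi$. The CHOOSE drains telescope to zero. By Lemma 2,

$$y_L=-U3^{1-k}\sum_i\sigma_iW_i. \tag{10}$$

Every intermediate $y_i$ lies in $[\frac34r-2,\frac54r+2]$, so every intermediate $\beta_i$ lies in $[0,2r]$.

By Lemma 1(b), the plan is feasible whenever $\sum_i\sigma_iW_i\le0$, and its footprint is $F_0+y_L$. Taking all signs negative shows that the instance is feasible. A solution of PARTITION gives footprint $F_0$.

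**Signs from plans.** Suppose that a relaxed plan has $F\le F_0+\varepsilon$, with $\varepsilon<1$. By (1), the sum of $Q$, $\beta_L$ and the double-well penalties is at most $\varepsilon$. So each free station is left within $\sqrt{2\varepsilon}$ of a phase $\sigma_i\xi$, and $|a_0-\xi|\le\varepsilon$.

Every rule has slope at most 3. A road followed by a tied station therefore multiplies the phase error by at most 3 and adds at most $3\sqrt\varepsilon$. Hence all phases are within $C^L\sqrt\varepsilon$ of those obtained by obeying the rules with these signs. For small $\varepsilon$, the last sign is positive because $a_L=\xi$.

Summing (2) shows that (10) holds up to an error $C^L\sqrt\varepsilon$. Since $y_L=\beta_L\in[0,\varepsilon]$ and $k\le L$, after enlarging $C$ we obtain

$$\Big|\sum_i\sigma_iW_i\Big|\le C^L\sqrt\varepsilon .$$

For $\varepsilon=2^{-cL}$ with $c$ a large constant, this integer is zero. ∎

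### A.4 Proof of Lemma 3

**A queue machine.** We may assume that $M$ has a one-way infinite tape, moves its head at every step, and never moves off the left end. We simulate it by a finite control that repeatedly removes one symbol from a queue and appends one or two.

The control holds one symbol. That symbol and the queue form a cyclic word: the used tape, with the head and state marked, followed by an end marker. Initially the control holds the first cell, and the queue holds the marker.

At each step the control removes the next symbol. If the next move of $M$ crosses between the held cell and the new cell, it updates both. It appends the held symbol, followed by a blank if the new symbol is the marker, and then holds the new symbol. Every two passes perform at least one move of $M$. The machine stops when $M$ reaches a halting state.

**The automaton.** Encode the symbols by distinct bit strings of a common length $\ell\ge2$, each starting with 1. The automaton keeps an output buffer, initially the code of the marker. At each position it outputs and removes the first bit of the buffer, or outputs 0 if the buffer is empty.

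It examines only the inputs at even positions and skips zeros between codewords. On completing a codeword, it performs one step of the queue machine and puts the codes of the appended symbols into the buffer. An invalid codeword leads to a rejecting sink. When the queue machine stops, the automaton enters an accepting sink with output 0.

Successive completions are at least $2\ell$ positions apart, and the initial buffer is empty by the first completion. The buffer therefore never holds more than $2\ell$ bits, and the automaton is finite.

If all positions are correct, the even inputs reproduce the output stream. The symbols decoded are then exactly the symbols appended, in order. So acceptance implies that $M$ halts.

Conversely, correctness determines one infinite input word recursively. If $M$ halts, the automaton reaches its accepting sink on that word. Every sufficiently long prefix has the required properties. ∎

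### A.5 Proof of Theorem 2

Only the graph depends on $M$, so the catalogue is fixed once $\gamma$ is. By Lemma 1(b), the routine has footprint $\theta L$.

**Suppose that $M$ halts.** Take the word of length $k$ from Lemma 3. Follow it through a round, use the return cycle $k$ times, and obey every rule. The part from $P_2$ to $P_5$ is a valley with extra plain roads. Its drain is

$$\Delta=U\sum_{j<k}\big(\nu_j9^{-j}-\mu_j3^{-j}\big), \tag{11}$$

which is zero for this word.

The arrival SoCs at the hub, $P_1$, $P_2$, $P_5$, $P_6$ and the hub are $0,2r,r,r,2r,0$. Inside the valley they are within $m+1$ of $r$. By Lemma 1(b), the round is feasible and saves $\gamma(\xi3^{-k})^3$ over the routine.

If the round has $L_0$ roads, repeat it $\lfloor L/L_0\rfloor$ times and finish with hub loops. This proves part 2.

**Suppose that some relaxed plan has $F<\theta L$.** We show that $M$ halts, provided that $\gamma$ is a small enough constant.

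The route consists of hub loops and rounds. For a round $R$, let $Q_R$ be the sum of the terms of $Q$ on its roads and nodes, including both end nodes, and of its two penalties $(b-\xi)^2$. Let $b_R$ be its phase $b$ at $P_3$.

Each term of $Q$ is counted at most twice, so (1) gives $\frac12\sum_RQ_R<\gamma\sum_Rb_R^3$. Fix a round with

$$\zeta^2:=Q_R<2\gamma b_R^3 ,\qquad \zeta\ge 0. \tag{12}$$

Then $0<b_R\le1$, and $\zeta<1$ if $\gamma\le\frac12$. All stations are tied, so within this round

$$Z_i\le\zeta^2,\qquad 0\le a_i-b_i\le\zeta^2,\qquad |a_{i+1}-\rho_ib_i-o_i|\le\sqrt3\,\zeta. \tag{13}$$

The phases $b$ at $P_2$ and $P_5$ are within $\zeta$ of $\xi$. Let the round spell an accepted word of length $k$ and use the return cycle $k'$ times.

*Step 1: the error is of smaller order than $3^{-k}$.* Each transition has at most six roads, whose slopes have product $\frac13$. Between $P_2$ and the first visit to $P_4$, any $n$ consecutive slopes therefore have product at most $C3^{-n/6}$.

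The errors in (13) thus accumulate as a geometric series. All phases on this stretch are within $C\zeta$ of the exact phases that start from $\xi$. In particular, $b_R\le\xi3^{-k}+C\zeta$.

By (12), $\zeta\le\sqrt{2\gamma}\,b_R$. For small $\gamma$ it follows that $b_R\le2\xi3^{-k}$. Using (12) again gives

$$\zeta\le\sqrt\gamma\;3^{-3k/2}. \tag{14}$$

*Step 2: $k'=k$.* Propagate (13) backwards from $P_5$. In this direction each return cycle contracts by $\frac13$. So all phases back to the first visit to $P_4$ are within $C\zeta$ of the exact phases that end at $\xi$.

Comparing the two estimates at that visit gives $\xi|3^{-k}-3^{-k'}|\le C\zeta$. If $k'\ne k$, the left side is at least $\frac23\xi3^{-k}$. This contradicts (14) for small $\gamma$.

The round therefore has at most $C(k+1)$ roads. Propagating along the plain entry and exit roads as well, all its phases are within $C\zeta$ of their exact values. Its total drain is then within $C(k+1)\zeta$ of the number $\Delta$ in (11).

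*Step 3: the battery limits force $\Delta$ to be small.* At $P_1$, $P_6$ and both end nodes we have $|y-\beta|\le C\zeta$. By (2) and (13), the arrival SoC at $P_1$ and at $P_6$ is at most $2r+C\zeta$.

By (2) again, the value of $y$ at $P_1$ exceeds that at the first hub by $2r$, up to $C\zeta$. The same holds for $P_6$ and the last hub. Since the SoC is nonnegative, $|y|\le C\zeta$ at both hubs.

Summing (2) over the round and using (14), we get

$$|\Delta|\le C(k+1)\zeta\le C\sqrt\gamma\,(k+1)\,3^{-3k/2}. \tag{15}$$

*Step 4: every position is correct.* Collecting powers in (11) gives $\Delta/U=\sum_j e_j3^{-j}$, with $e_j\in\{-1,0,1\}$. For $j<k$, the digit $e_j$ is zero exactly when position $j$ is correct. If $j<k$ is the first incorrect position, then

$$|\Delta|\ge U\Big(3^{-j}-\sum_{i>j}3^{-i}\Big)\ge\frac U2\,3^{-k}.$$

The sequence $(k+1)3^{-k/2}$ is bounded, so this contradicts (15) for small $\gamma$.

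None of the conditions on $\gamma$ depends on $M$, $k$ or $L$. Fix a positive rational $\gamma$ that meets them all. The accepted word is then correct at every position, and $M$ halts by Lemma 3. This proves part 1. ∎

### A.6 Proof of Corollary 1

For a fixed $L$ there are finitely many routes, and a feasible plan has at most $3L$ sessions. The forecasts have finitely many polynomial pieces before the deadline. Whether some plan beats the routine is therefore a sentence in the first-order theory of the reals, which is decidable [16].

Optimality for every $L$ is thus a $\Pi^0_1$ property, and Theorem 2 reduces non-halting to it. A sound and complete system of checkable certificates would make non-halting recursively enumerable. This proves part 1.

A bound as in part 2 would decide halting through finitely many of the tests above. A graph as in part 3 would decide it by comparing its minimum cycle mean, which is computable [8], with $\theta$. ∎
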